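# An Exact Law for Tracing Backdoors in Federated Learning with a Known Model of Honest Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backdoor defenses in Federated Learning (FL) score the clients and expel the suspicious ones. We determine how precise such identification can be, in the worst case over all training protocols. Our tracer sees every update and has a model of honest behavior under which the backdoor arises with probability below $\varepsilon$. A fixed coalition of $K$ of the $M$ clients may collude and adapt, but it sees neither honest clients' private data nor their unsent updates. If the backdoor appears, the tracer names one client. As $K\to\infty$ with $K/M\to\delta<1$ and $\ln(1/\varepsilon)/K\to s\in(0,\infty)$, the minimax probability that the backdoor appears and an innocent client is named tends to $1-p$, where

$$g(p)=g(\delta)+s,\qquad g(x)=\frac1x\ln\frac1{1-x}.$$

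An explicit scoring rule attains this limit. For every $K$, the error is at most $(1+1/K)\,\varepsilon^{1/(K+1)}$, whatever the numbers of clients and rounds, and this is tight within a factor of 8 for large $M$. The best previous general bound, $2\sqrt{(M-1)\varepsilon}$, covers one attacker and is non-constructive. When honest training can be simulated exactly, we also find the exponential rate of backdoor tests that tracing requires, and we bound the damage over repeated independent runs.

## 1. Introduction

FL lets clients whose data cannot be inspected shape a shared model. A coalition can use this access to plant a backdoor. Yu et al. [1] argue that a defense has two jobs: to identify the malicious clients precisely, and to remove their influence. Their system, G²uardFL, keeps a running score for every client, and they measure its precision against a list of attacks. Their theorem concerns convergence. It leaves open *what precision any scoring rule can guarantee against attackers who know the rule.*

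A compromised client that behaves honestly cannot be found. The question therefore concerns successful attacks: once the backdoor is in the model, can we name a guilty client?

**Table 1.** Identification guarantees valid for every protocol and attack.

| Method | Attackers | Needs an honest model | Explicit rule | Error |
|---|---|---|---|---|
| Clustering defenses [1–3] | minority | no | yes | no general bound |
| Alon et al. [8] | 1 | yes | no | $2\sqrt{(M-1)\varepsilon}$ |
| Theorem 3 | any $K$ | yes | yes | $(1+1/K)\varepsilon^{1/(K+1)}$ |
| Theorem 1 | $K\to\infty$ | yes | yes | exact minimax limit |

**Limits of Existing Results.** Clustering defenses [1–3] and forensic tools [4, 5] rely on poisoned contributions standing out in a chosen statistic, which an adaptive attacker can try to match. The only attack-independent theorem we know for arbitrary protocols is due to Alon, Gunby, He, Shmaya and Solan [8]. It treats a single deviator, obtains its rule from the minimax theorem, and becomes vacuous once $M$ is of order $1/\varepsilon$.

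**Key Idea.** After each message, consider the probability that honest training from that point would end in a backdoor. Charge each multiplicative change of this risk to the sender. In a successful attack the resulting scores multiply to at least $1/\varepsilon$, while each honest score has mean at most one.

With many clients, some honest scores will be large by chance. But when scores of mean one spread out, their product falls, and the coalition must make up the loss. Noise among the innocent thus forces more evidence onto the guilty. Accounting for this exchange exactly gives the optimal rule.

**Contributions.** Under the assumptions in the abstract, made precise in Sections 3 and 6, we prove the following.

- **The exact law** (Theorems 1 and 2). It places no restriction on the architecture, the aggregation rule or the heterogeneity of the data, and it has no breakdown at 50% malicious clients. With 25% malicious clients, limiting precisions of 90% and 99% need $s\approx1.41$ and $s\approx3.50$.
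- **Small coalitions** (Theorem 3). For large $M$ the optimal error is $\Theta(\varepsilon^{1/(K+1)})$, uniformly in $K$ and $\varepsilon$. For $K=1$, naming the highest score errs with probability at most $2\sqrt\varepsilon$.
- **The cost of tracing** (Theorem 4). Suppose the honest law is known and the backdoor is accessible only through $n$ tests. For protocols of length $e^{o(K)}$, the same law holds with $1/\varepsilon$ replaced by $\min(1/\varepsilon,n)$.
- **Elimination** (Theorem 5). Suppose training is repeated with fresh honest data from a known law, and $\varepsilon\le1/10$. With polynomially many tests per run and high probability, no honest client is evicted and only $O(\varepsilon R+K\log M)$ of $R$ runs are backdoored.

The paper is theoretical and reports no experiments.

## 2. Background

### 2.1 Federated Learning

A *protocol* is a sequence of at most $T$ messages from a finite set, such as floating-point vectors. A *history* $h$ is an initial segment, and a *transcript* is a complete sequence. Each incomplete history determines the next sender $i(h)\in\{0,1,\dots,M\}$. Sender $0$ is the server, whose random choices, such as client sampling, are recorded as messages. The updates of one round are listed in a fixed order. The final model is any function of the transcript, so any aggregation rule or defense may be part of the protocol.

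An *honest model* assigns to each incomplete history a nonempty convex set $\mathcal P(h)$ of admissible laws for the next message. It is *exact* if each set has one element. For example, let the clients draw private datasets independently from known, possibly different, distributions and run local SGD. The exact model is then the law of a client's next update given the history, defined arbitrarily where that client's past has probability zero. Larger sets express partial knowledge.

### 2.2 Backdoor Attacks on FL

A *backdoor event* is any set $\mathcal B$ of transcripts. It may say that the final model responds to a particular trigger, or to some trigger in a family. Define the *risk* $V$ by $V=\mathbf 1_{\mathcal B}$ on transcripts and

$$V(h)=\sup_{P\in\mathcal P(h)}\mathbb E_{x\sim P}\,V(hx)$$

on incomplete histories. Thus $V(\emptyset)$ is the worst-case probability of $\mathcal B$ under admissible honest training.

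## 3. Threat Model and Design Goals

### 3.1 Threat Model

**Attacker.** Before training, the attacker picks a coalition $C$ of exactly $K$ clients, where $1\le K<M$. Their messages may be any jointly randomized functions of the history, and some members may behave honestly. The attacker knows the protocol, $\mathcal B$ and the tracing rule. It does not see honest clients' private data or messages that come later in the order. We write $H=\{0,\dots,M\}\setminus C$.

**Defender.** The tracer knows the protocol, the honest model and $\mathcal B$, and it sees the transcript. It may be randomized and may depend on $K$. We also give rules that do not use $K$.

### 3.2 Goals

The attacker wants $\mathcal B$ to occur and an innocent client to be named. The defender wants to minimize the probability of this event. Define

$$\mathrm{Err}(M,K,\varepsilon)=\sup\ \inf_{\text{tracer}}\ \sup_{C,\ \text{execution}}\ \Pr[\mathcal B\text{ occurs and the named client is not in }C].$$

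The outer supremum is over protocols of any length, honest models and events with $V(\emptyset)<\varepsilon<1$. An execution consists of an attack and admissible honest behavior.

## 4. Tracing: Overview

The method has four components. A *certificate* bounds the risk after every message. *Scores* divide its growth among the senders. A *blame rule* turns the scores into a distribution over clients. For repeated training, an *eviction rule* carries the scores from run to run, in the spirit of the benign scores of [1].

## 5. Tracing: Detailed Algorithms

### 5.1 Certificates

A *certificate of strength* $\kappa$ is a positive function $Z$ on histories such that

$$\mathbb E_{x\sim P}Z(hx)\le Z(h)\quad(P\in\mathcal P(h)),\qquad\quad Z(h)\ge e^{\kappa}Z(\emptyset)\quad(h\in\mathcal B).$$

If $V(\emptyset)<\varepsilon$, then $Z=V+\frac{\varepsilon-V(\emptyset)}{1-\varepsilon}$ is a certificate of strength $\ln(1/\varepsilon)$.

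Certificates can also be simulated (Lemma 3) or given in closed form. For example, let $u_t\in\mathbb R^D$ be the part of the $t$-th of $T$ updates that lies in a subspace unused by the main task. Suppose we know only that honest updates satisfy $\mathbb E[e^{\langle v,u_t\rangle}\mid h]\le e^{\|v\|^2/2}$ for all $v$. Averaging the exponential supermartingales over $v\sim N(0,I/T)$, as in [17], gives

$$Z=(1+t/T)^{-D/2}\exp\frac{\|u_1+\dots+u_t\|^2}{2(T+t)}.$$

If a backdoor requires $\|\sum_t u_t\|\ge\rho$, the strength is $\rho^2/(4T)-(D/2)\ln2$. This certificate needs neither server data nor the trigger. It depends only on inner products between updates, that is, on a similarity graph.

### 5.2 Scores

Let $h_t$ be the history after $t$ messages. The score of sender $i$ is

$$S_i=\prod_{t:\ i(h_{t-1})=i}\frac{Z(h_t)}{Z(h_{t-1})}.$$

The product of all scores telescopes, so

$$\prod_{i=0}^M S_i\ge e^\kappa\quad\text{on }\mathcal B.\tag{1}$$

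### 5.3 Blame

Fix $a\in(0,1)$ and $\lambda\ge1$, and put

$$b(x)=\ln(1-a+ax)-a\ln x.$$

This is the gap in the weighted AM–GM inequality, so $b\ge0$. The tracer names client $i$ with probability

$$\pi_i=\frac{b(\lambda S_i)}{\sum_{j=1}^M b(\lambda S_j)}.\tag{2}$$

Whenever such a denominator vanishes, it names an arbitrary client. We call $\pi(C)=\sum_{i\in C}\pi_i$ the *precision*.

### 5.4 Eviction

When training is repeated, fix a failure probability $\alpha\in(0,1)$. In each run use the certificate $1+V$, estimated by simulation, and never reset the scores. As soon as a client's score reaches $3M/\alpha$, evict the client and abort the current run.

## 6. Precision Analysis

All results use the following two assumptions.

**Assumption 1.** At each history $h$ with $i(h)\in H$, the conditional law of the next message belongs to $\mathcal P(h)$.

**Assumption 2.** $V(\emptyset)<\varepsilon$.

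Let $g(x)=x^{-1}\ln\frac1{1-x}=\sum_{k\ge0}\frac{x^k}{k+1}$. It increases from $1$ to $\infty$ on $[0,1)$.

**Theorem 1 (exact law).** *Let $K\to\infty$ with $K/M\to\delta\in[0,1)$ and $\ln(1/\varepsilon)/K\to s\in(0,\infty)$. Then $\mathrm{Err}(M,K,\varepsilon)\to1-p^\star$, where $g(p^\star)=g(\delta)+s$.*

Blind guessing has precision $\delta$, and each nat of evidence per attacker raises $g$ of the precision by one. The lower bound uses a single round, identically distributed honest clients and a non-adaptive attack. In the worst case, then, interaction and adaptivity gain the attacker nothing asymptotically. The upper bound comes from a finite statement.

**Theorem 2 (finite guarantee).** *Use rule (2) with a certificate of strength $\kappa$. For every $p\in(0,1-a)$,*

$$\Pr[\mathcal B\text{ occurs and }\pi(C)<p]\le e^{-a\Gamma},$$

*where*

$$\Gamma=\kappa+M\ln\lambda-(M-K)(\lambda-1)-K\,\frac{g(p)-1}{1-a/(1-p)}.$$

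The best choice of $\lambda$ is $M/(M-K)$. The choice $\lambda=1$, $a=\kappa^{-1/2}$ does not use $K$. It attains $g(p)=1+s$ in the limit, which is optimal when $\delta=0$.

**Theorem 3 (every coalition size).** *Use a certificate of strength $\ln(1/\varepsilon)$, and let $a=1/(K+1)$.*

1. *Naming the client with the highest score has error at most $(K+1)\varepsilon^{1/(K+1)}$.*
2. *Naming client $i$ with probability proportional to $e^{b(S_i)}-1$ has error at most $(1+1/K)\varepsilon^{1/(K+1)}$.*
3. *For all $K$ and $\varepsilon$, and all sufficiently large $M$, $\mathrm{Err}(M,K,\varepsilon)\ge\frac14\varepsilon^{1/(K+1)}$.*

Next, define $\mathrm{Err}_n$ like $\mathrm{Err}$, with the following changes. Protocols have at most $T$ messages and an exact honest model. The tracer is chosen before $\mathcal B$, and it learns about $\mathcal B$ only by testing at most $n$ transcripts of its choice for membership.

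**Theorem 4 (cost of tracing).** *In the limit of Theorem 1, suppose that $T\ge2M$, $\ln T=o(K)$ and $(\ln n)/K\to s'\in(0,\infty)$. Then $\mathrm{Err}_n\to1-p$, where $g(p)=g(\delta)+\min(s,s')$.*

High precision from one run can therefore require exponentially many tests. Evidence accumulated over several runs avoids this cost.

**Theorem 5 (elimination).** *Consider a sequence of runs among the clients not yet evicted. Suppose each has at most $T$ messages and an exact honest model, and satisfies Assumptions 1 and 2 with $\varepsilon\le1/10$ conditionally on all earlier runs. The rule of Section 5.4 can be implemented with $O(T^3\varepsilon^{-2}\ln(2Tr/\alpha))$ simulated continuations and tests in run $r$ so that, with probability at least $1-\alpha$:*

1. *no honest client is ever evicted, so at most $K$ runs are aborted;*
2. *for every $R$, at most $5\varepsilon R+(K+1)\log_2(12M/\alpha)$ of the first $R$ runs are completed with a backdoor.*

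On this event, a run that ends outside $\mathcal B$ is completed within $O(K\log(M/\alpha))$ attempts. The bound also covers intermittent attackers, such as the randomized attack in [1]. All proofs are in Appendix A.

## 7. Discussion

**An honest model is needed.** Suppose the tracer knows only that honest clients are identically distributed under *some* law that makes $\mathcal B$ rare. Take one round over $A$ symbols, and let $\mathcal B$ say that all symbols occur. Honest clients send a uniform symbol other than a random secret one, so $\mathcal B$ has honest probability zero. Compromise each client independently with probability $1/A$ and let it send the secret symbol. The transcript is then uniform and independent of the secret. For large $M$ the backdoor almost always appears, yet any named client is guilty with probability $1/A$, as in blind guessing. G²uardFL uses no honest model, and our theorems do not certify it.

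**The attacker must not see unsent updates.** Let honest clients send uniform elements of $\mathbb Z_A$, and let $\mathcal B$ say that the sum is zero. One attacker who sees all other updates first can force $\mathcal B$. The transcript then has the same law whichever client it controls.

**Scope.** The lower bounds are worst-case over protocols, and particular protocols may be easier to trace. The tracer needs individual updates, which secure aggregation hides. Theorems 4 and 5 count tests and simulations, not running time. With fresh honest data in each round, a simulation just resumes training from a checkpoint. With persistent private data it requires posterior sampling, which may be hard. The lower bound in Theorem 4 uses an adaptive attack, and we do not know whether static data poisoning can be traced with fewer tests.

## 8. Related Work

**Identification in FL.** FLAME [2], DeepSight [3] and G²uardFL [1] cluster the updates. Forensic methods [4, 5] start from an observed misclassification. Biswas et al. [6] bound the time to eject attackers from assumed error rates of a detector. Zhang et al. [7] control false discoveries within a particular decentralized algorithm. Our hard instance is a stylized edge-case backdoor in the sense of Wang et al. [9].

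**General tracing and martingale methods.** The problem of naming a deviator after an unlikely outcome is due to Alon et al. [8]. Their theorem also covers infinite play, which we do not treat. Traitor tracing [16] has a similar goal, but there the tracer designs the code, whereas we are given the protocol.

Several of our ingredients are known. Ratios of continuation probabilities drive *attacks* on coin flipping [10] and multi-party learning [11]. Crediting each participant with its change to a running forecast is the principle of market scoring rules [12] and the influence limiter [13]. Certificates and their products belong to game-theoretic probability and the theory of e-values [14, 15]. To our knowledge, the blame rules, the bounds independent of $M$ and the exact laws are new.

## 9. Conclusion

Given a model of honest behavior, and an attacker who cannot see honest data or unsent updates, a successful backdoor leaves evidence against its authors in any training protocol. For large coalitions, the best guaranteed precision depends only on the fraction of attackers and on the improbability of the backdoor per attacker. Multiplicative client scores attain it.

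## Appendix A. Proofs

Write $d(r\|a)=r\ln\frac ra+(1-r)\ln\frac{1-r}{1-a}$. We use Ville's inequality [14]: a nonnegative supermartingale that starts at $1$ ever reaches $c$ with probability at most $1/c$. We also use three lemmas, proved in A.6–A.8.

**Lemma 1.** *For any constants $u_i,v_i\ge0$ and any attack, the product $\prod_{i\in H}(u_i+v_iS_i)$, evaluated on the running scores, is a nonnegative supermartingale.*

The *edge-case protocol* with parameters $(\theta,\tau)$ has one round. Each honest client independently sends $1$ with probability $\theta$ and $0$ otherwise, and $\mathcal B$ says that at least $\tau$ ones are sent. A one represents the update of a client holding a rare example, and the backdoor appears when the averaged weight crosses a threshold. The coalition is a uniformly random $K$-set, and all its members send ones. Let $N\sim\mathrm{Bin}(M-K,\theta)$ count the honest ones.

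**Lemma 2.** *In the edge-case protocol, every tracer has error at least*

$$\mathbb E\Big[\mathbf 1\{N+K\ge\tau\}\,\frac N{N+K}\Big].\tag{3}$$

*Let $K\to\infty$ with $K/M\to\delta$, fix $p\in(\delta,1)$, and take $\theta=\frac{K(1-p)}{p(M-K)}$ and $\tau=K/p-K^{2/3}$. Then (3) tends to $1-p$, and the honest probability of $\mathcal B$ satisfies*

$$\varepsilon_0\le\exp\big(-K(g(p)-g(\delta))+o(K)\big).$$

**Lemma 3.** *Let the honest model be exact, and let $\eta,\beta,\alpha\in(0,1]$. There is a random positive function $Z$ that always satisfies the first certificate inequality and*

$$e^{-\beta}\le\frac{Z(h)}{V(h)+\eta}\le e^{\beta}\quad\text{for all }h.$$

*With probability at least $1-\alpha$, its values along an execution are computed correctly from $O(T^3\beta^{-2}\eta^{-1}\ln(2T/\alpha))$ simulated continuations and tests.*

### A.1 Proof of Theorem 1

*Upper bound.* Fix $p\in(0,p^\star)$. Apply Theorem 2 with $\kappa=\ln(1/\varepsilon)$, $a=K^{-1/2}$ and $\lambda=M/(M-K)$. Since

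$$M\ln\lambda-(M-K)(\lambda-1)=K\big(g(K/M)-1\big),$$

we have $\Gamma/K\to s+g(\delta)-g(p)>0$. For every protocol, the error is thus at most $1-p+e^{-a\Gamma}=1-p+o(1)$. Let $p\uparrow p^\star$.

*Lower bound.* Fix $p\in(p^\star,1)$. Then $g(p)-g(\delta)>s$, so the protocol of Lemma 2 has $\varepsilon_0<\varepsilon$ for large $K$. Every tracer has error at least $1-p-o(1)$ against a random coalition, and hence against some fixed one. Let $p\downarrow p^\star$. ∎

### A.2 Proof of Theorem 2

Put $x_0=S_0$ and $x_i=\lambda S_i$ for $i\ge1$. For $J\in\{H,C\}$, let

$$L_J=\sum_{i\in J}\ln x_i,\qquad\Phi_J=\sum_{i\in J}b(x_i).$$

By (1), $L_H+L_C\ge\kappa+M\ln\lambda$ on $\mathcal B$.

*Honest blame.* Let $W=\prod_{i\in H}(1-a+ax_i)$. The definition of $b$ and Lemma 1 give

$$\Phi_H=\ln W-aL_H,\qquad\mathbb EW\le(1+a(\lambda-1))^{M-K}\le e^{a(\lambda-1)(M-K)}.\tag{4}$$

*Coalition blame.* Let $r=a/(1-p)\in(a,1)$, so that $r-a=rp$. By concavity of the logarithm,

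$$\ln(1-a+ax)\ge r\ln\frac{ax}r+(1-r)\ln\frac{1-a}{1-r}=r\ln x-d(r\|a).$$

Summing over $C$ gives

$$\Phi_C\ge rp\,L_C-K\,d(r\|a).\tag{5}$$

Moreover,

$$d(r\|a)=\int_a^r\frac{r-t}{t(1-t)}\,dt\le\frac{r\ln(r/a)-(r-a)}{1-r}=\frac{rp\,(g(p)-1)}{1-r}.\tag{6}$$

*Comparison.* If $\pi(C)<p$, then $(1-p)\Phi_C\le p\,\Phi_H$. Indeed, the server's term in $\Phi_H$ is nonnegative, and $\Phi_C=0$ if the denominator of (2) vanishes. Substitute (4)–(6), use $(1-p)r=a$, and divide by $p$:

$$\ln W\ge a(L_H+L_C)-aK\,\frac{g(p)-1}{1-r}.$$

On $\mathcal B$ the right side is at least $a\Gamma+a(\lambda-1)(M-K)$. Markov's inequality and (4) finish the proof. ∎

### A.3 Proof of Theorem 3

Here $aK=1-a$. Let $W=\prod_{i\in H}(1-a+aS_i)$, so that $\mathbb EW\le1$ by Lemma 1. Define

$$\psi(x)=e^{b(x)}-1=(1-a)x^{-a}+ax^{1-a}-1\ge0,$$

and put $\Psi=\sum_{i\in H}\psi(S_i)$ and $y=\prod_{i\in C}S_i^a$. By (1), on $\mathcal B$,

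$$W=\prod_{i\in H}S_i^a\,(1+\psi(S_i))\ge\varepsilon^{-a}\,\frac{1+\Psi}y.\tag{7}$$

*Part 1.* If an honest client $j$ has the highest score, then $y\le S_j^{1-a}$ and $1+\Psi\ge aS_j^{1-a}$. On $\mathcal B$ this gives $W\ge a\varepsilon^{-a}$, which has probability at most $\varepsilon^a/a$.

*Part 2.* Let $Q=\sum_{i\in C}\psi(S_i)$. The function $\ell\mapsto\psi(e^\ell)$ is convex. Jensen's inequality, the bound $y^{-1/K}\ge1-(\ln y)/K$, and the bound $\ln y\le2(\sqrt y-1)$ give in turn

$$Q\ge K\big[(1-a)y^{-1/K}+ay-1\big]\ge(1-a)(y-1-\ln y)\ge(1-a)(\sqrt y-1)^2.$$

Hence $(1+\sqrt Q)^2\ge(1-a)y$. By Cauchy–Schwarz, $(1+\Psi)(\Psi+Q)\ge\Psi(1+\sqrt Q)^2$. If $Q>0$, the probability of naming an honest client on a transcript in $\mathcal B$ is therefore at most

$$\frac\Psi{\Psi+Q}\le\frac{1+\Psi}{(1-a)y}\le\frac{\varepsilon^aW}{1-a}.$$

If $Q=0$, then $y=1$, and the last expression exceeds $1$ by (7). Take expectations and use $1/(1-a)=1+1/K$.

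*Part 3.* Use the edge-case protocol with $\tau=K+1$ and $\theta=\mu/M$, where $\mu=(K+1)\varepsilon^a/e$. The honest probability of $\mathcal B$ is at most $\mu^{K+1}/(K+1)!<\varepsilon$. As $M\to\infty$, the variable $N$ converges in law to $N'\sim\mathrm{Poisson}(\mu)$, and (3) tends to

$$\mathbb E\frac{N'}{N'+K}=\mu\,\mathbb E\frac1{N'+K+1}\ge\frac\mu{\mu+K+1}=\frac{\varepsilon^a}{e+\varepsilon^a}>\frac{\varepsilon^a}4.\qquad∎$$

### A.4 Proof of Theorem 4

*Upper bound.* Apply Lemma 3 with $\beta=1$ and $\alpha=1/K$. The budget of $n$ tests allows $\eta=e^{-s'K+o(K)}$. The resulting certificate has strength at least

$$\ln\frac1{\varepsilon+\eta}-2=K\min(s,s')-o(K).$$

The simulations are independent of the execution. Condition on them and argue as in A.1. Incorrect evaluation of the certificate adds at most $1/K$ to the error.

*Lower bound.* If $s\le s'$, the lower bound in A.1 applies. Otherwise fix a rational $p$ with $g(p)>g(\delta)+s'$. Take $\theta,\tau,\varepsilon_0$ from Lemma 2, so that $n\varepsilon_0\to0$. Choose an integer $A>M/\varepsilon$ such that $\theta A$ is an integer.

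The protocol has two rounds. In each, every honest client sends a uniform element of $[A]$. We draw the event $\mathcal B$ at random. Pick a uniform symbol $z\in[A]$. For each first-round history $h$ and each client $i$, independently pick a uniform set $G_{h,i}\subseteq[A]$ of size $\theta A$. A transcript $(h,x_1,\dots,x_M)$ lies in $\mathcal B$ if $z$ occurs in $h$ and at least $\tau$ clients are *marked*, meaning $x_i\in G_{h,i}$. For every draw, the honest probability of $\mathcal B$ is at most $M/A<\varepsilon$.

The coalition is a uniform $K$-set. In round one, one member sends $z$ and the others send uniform symbols. Call the resulting history $h^\ast$. In round two, each member $i$ sends a uniform element of $G_{h^\ast,i}$.

Consider an ideal experiment in which the tracer is given all the sets $G_{h^\ast,i}$, and every test whose first round differs from $h^\ast$ is answered "no". The tracer can answer the remaining tests itself, since $z$ occurs in $h^\ast$. The sets $G_{h,i}$ with $h\ne h^\ast$ are independent of this experiment. Each "no" is therefore wrong with probability at most $\varepsilon_0$, and the ideal and real experiments differ with probability at most $n\varepsilon_0$.

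In the ideal experiment, $h^\ast$ is uniform and independent of $C$. Given the tracer's view, $C$ is a uniform $K$-subset of the marked clients. The number of honest marked clients has law $\mathrm{Bin}(M-K,\theta)$. The error in the ideal experiment is thus at least (3), so the real error is at least $1-p-o(1)$. Averaging gives a fixed event and coalition with this error. Finally, let $p$ decrease to the solution of $g(p)=g(\delta)+s'$. ∎

### A.5 Proof of Theorem 5

In run $r$, apply Lemma 3 with $\eta=1$, $\beta=\varepsilon$ and failure probability $\alpha/(6r^2)$. These probabilities sum to less than $\alpha/3$. It therefore suffices to analyze the process that uses the functions $Z$ of that lemma exactly.

The proof of Lemma 1 works one message at a time, so it applies across runs. By Ville's inequality and a union bound, with probability at least $1-2\alpha/3$, no honest client's score ever reaches $3M/\alpha$ and $\prod_{i\in H}S_i$ never reaches $3/\alpha$. This gives part 1.

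One message multiplies a score by at most $2e^{2\varepsilon}\le4$, so eviction keeps each malicious score below $12M/\alpha$. A run that stops at history $h$ multiplies the product of all scores by

$$\frac{Z(h)}{Z(\emptyset)}\ge e^{-2\varepsilon}\,\frac{1+V(h)}{1+\varepsilon}\ge e^{-3\varepsilon}(1+V(h)).$$

If $F$ of the first $R$ runs are completed with a backdoor, then

$$2^Fe^{-3\varepsilon R}\le\prod_{i=0}^MS_i\le\frac3\alpha\Big(\frac{12M}\alpha\Big)^K.$$

Taking logarithms and using $3/\ln2<5$ gives part 2. ∎

### A.6 Proof of Lemma 1

Only the sender's score changes at each step. If the sender is in $C$, the product is unchanged. If the sender is $i\in H$, then $S_i$ is multiplied by $Z(hx)/Z(h)$, which has conditional mean at most $1$ by Assumption 1. The product is an affine nondecreasing function of $S_i$, so its conditional mean does not increase. ∎

### A.7 Proof of Lemma 2

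Given the transcript, $C$ is uniform among the $K$-subsets of the $N+K$ clients who sent a one. Any named client is thus guilty with probability at most $K/(N+K)$. This proves (3).

For the stated parameters, $N+K$ has mean $K/p$ and variance $O(K)$. By Chebyshev's inequality, $|N+K-K/p|\le K^{2/3}$ with probability tending to one. Hence (3) tends to $1-p$.

Put $\delta'=K/M$, $r=\delta'/p$ and $f(t)=M\,d(t/M\,\|\,\theta)$. Direct substitution gives

$$\frac r\theta=\frac{1-\delta'}{1-p},\qquad\frac{1-r}{1-\theta}=1-\delta'.$$

It follows that $f(K/p)=K(g(p)-g(\delta'))$ and $f'(K/p)=\ln\frac1{1-p}$. Since $p>\delta$, we also have $\tau>M\theta$ for large $K$. The Chernoff bound and the convexity of $f$ give

$$\ln\frac1{\varepsilon_0}\ge f(\tau)\ge K\big(g(p)-g(\delta')\big)-K^{2/3}\ln\frac1{1-p}.\qquad∎$$

### A.8 Proof of Lemma 3

Let $\gamma=\beta/(2T+1)$. For each history $h$, let $\hat V(h)$ be the fraction of $k$ independent honest continuations of $h$ that end in $\mathcal B$. Let $U(h)$ be $\hat V(h)+\eta$ clipped to the interval $[e^{-\gamma},e^\gamma]\cdot(V(h)+\eta)$, and set $Z(h)=e^{-2\gamma|h|}U(h)$.

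The two-sided bound follows from the choice of $\gamma$. For every outcome of the simulations and the honest law $P$ at $h$,

$$\mathbb E_{x\sim P}Z(hx)\le e^{-2\gamma(|h|+1)}e^{\gamma}(V(h)+\eta)\le Z(h).$$

The algorithm computes $\hat V$ only at the at most $T+1$ histories that it meets, with fresh randomness at each, and omits the clipping. By Bernstein's inequality,

$$\Pr\Big[|\hat V(h)-V(h)|>\tfrac\gamma2(V(h)+\eta)\Big]\le2e^{-k\gamma^2\eta/12}.$$

Outside this event, clipping has no effect. Take $k=\lceil12\gamma^{-2}\eta^{-1}\ln(2(T+1)/\alpha)\rceil$ and apply a union bound over the visited histories. ∎
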